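# TWO HALF-SAMPLE FITS ATTAIN THE MINIMAX RATE FOR LOGISTIC PREDICTION: SPLIT-AND-CONQUER WITHOUT CONDITIONS ON THE DESIGN

Claude

*Autonomous unpublished manuscript*

**Summary.** What conditions does a split-and-conquer analysis need in order to predict well? We show that, for independent and identically distributed data, it needs none on the design, provided that one combines the fitted distributions rather than the coefficients. For logistic regression with $p$ covariates and $n\ge4p$ observations, approximately maximize the likelihood on each half of the data, average the two fitted probabilities, and shrink slightly toward $1/2$. The expected excess log loss is then at most $Cp\log(n/p)/n$. The model may be wrong, the covariates and coefficients unbounded, and the data separable. For $p\ge3$ this is the minimax rate. In contrast, for $p\ge2$ every single logistic fit to the entire data has worst-case excess loss at least of order $n^{-4/5}$, with or without shrinkage. The upper bound follows from a general inequality for any fitting procedure and any likelihood that is log-concave in the linear predictor, under a condition on the range of the response. For linear regression with a bounded response, two best subset fits with $s$ variables attain the minimax rate $s\log(ep/s)/n$. A variant that uses $\delta^{-O(1)}$ least squares fits has excess risk at most $C\{p+\log(1/\delta)\}/n$ with probability $1-\delta$.

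**Key Words** Distribution-free prediction, Generalized linear models, Minimax rate, Model misspecification, Penalized regression, Split-and-conquer

## 1. Introduction

Suppose that $n$ observations $(x_i,y_i)$, with $x_i\in\mathbb R^p$, are analyzed with a generalized linear model $f(y;x^T\beta)$. Chen and Xie (2014) proposed to split the data into $K$ subsets, run the same software on each, and combine the fits. They asked under what conditions the result is as good as an analysis of the entire data. Their answer assumes a correct model and requires every subset to have a well-behaved design. Later work, such as Lee et al. (2017) and Battey et al. (2018), weakens the requirement on signal strength but keeps conditions on the design.

We show that, when the goal is prediction, these conditions can be dropped. Logistic regression gives the clearest case. Write $\sigma(u)=1/(1+e^{-u})$, and let $\hat\beta_1$ and $\hat\beta_2$ be maximum likelihood fits to the two halves of the data. Approximate maximizers suffice, so separation causes no difficulty. Predict $y=1$ with probability

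$$\hat q(x)=(1-\epsilon)\,\frac{\sigma(x^T\hat\beta_1)+\sigma(x^T\hat\beta_2)}2+\frac\epsilon2,\qquad \epsilon=\frac{2p}{n}.\tag{1}$$

Let $R$ denote the expected log loss on a new observation. We prove that, for $n\ge 4p$ independent observations from any distribution,

$$E\,R(\hat q)\le\inf_{\beta\in\mathbb R^p}R(\beta)+C\,\frac{p\log(n/p)}n,\tag{2}$$

where $C$ is an absolute constant. For $p\ge3$, no method has a better worst-case rate. A single fit to the entire data, however it is penalized or tuned, is worse by a power of $n$.

The mechanism can be seen from an identity. If two fits incur log losses $a$ and $a'$ at an observation, their average incurs

$$-\log\frac{e^{-a}+e^{-a'}}2=\frac{a+a'}2-\log\cosh\frac{a-a'}2 .$$

A procedure can overfit only by varying with the sample, and the last term turns this variation into a gain. We show that the gain pays for the overfitting, up to the remainder in (2).

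The main difficulty is to obtain the right remainder. A direct entropy argument loses one logarithm for the range of the loss and another for the size of the model. We remove the second by a new packing bound for truncated linear functions, valid for every design (Lemma A2), together with a separate treatment of rare large losses. The resulting inequality covers binary, binomial, Poisson and Gaussian models with responses in a bounded range, and any fitting procedure, including LASSO, SCAD and MCP.

In the literature on logistic prediction, Hazan et al. (2014) show that a single coefficient vector chosen from a ball cannot achieve the rate $1/n$ unless the constant is exponential in the radius. Let $b$ bound the product of the norms of $x$ and $\beta$. Bayesian mixtures achieve order $p\log(bn)/n$ (Kakade and Ng, 2004; Foster et al., 2018), but require posterior integration. Faster methods pay a power of $b$. Jézéquel et al. (2020) obtain a bound linear in $b$. Mourtada and Gaïffas (2022) obtain order $(p+b^2)/n$ by refitting at each prediction point. Qian et al. (2024) remove $b$ and obtain order $p\log(n)/n$, using exponential weights with a prior that depends on the design. The rate in (2) was therefore essentially known to be attainable. To our knowledge, it was not known to be attainable with ordinary likelihood fits.

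For linear regression with a bounded response and an arbitrary design, Forster and Warmuth (2002) attain order $p/n$ in expectation. The best design-free high-probability bound that we know is of order $\{p\log(n/p)+\log(1/\delta)\}/n$. It is due to Mourtada et al. (2022), who also allow heavy-tailed responses. We remove the factor $\log(n/p)$ for bounded responses.

Several ingredients are borrowed. The idea that averaging helps unstable procedures is due to Breiman (1996). The use of a negative quadratic term to control an empirical process follows Audibert (2007) and Liang et al. (2015). Step 5 in the proof of Theorem 1 adapts the argument of Aden-Ali et al. (2024) for the majority of three classifiers. Lemma A2 combines the sampling method of Clarkson and Shor (1989) with a leverage calculation of Cohen et al. (2015).

Section 2 defines the combined predictors. Section 3 gives the upper and lower bounds and discusses computing. Section 4 contains further comments, and the proofs are in the Appendix.

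## 2. Split-and-conquer for fitted distributions

The observations $z_i=(x_i,y_i)$ are independent with a common distribution $P$, which need not belong to the model. Let $f(y;u)$, $u\in\mathbb R$, be a family of densities with respect to a measure $\nu$, and put $f^*(y)=\sup_u f(y;u)$. We use two conditions.

- **A1** The response lies in a known set $\mathcal Y$ on which $f^*$ is finite, and $\Lambda=\int_{\mathcal Y}f^*\,d\nu$ satisfies $1\le\Lambda<\infty$.
- **A2** For each $y\in\mathcal Y$, the function $u\mapsto f(y;u)$ is positive and log-concave.

Neither condition involves the covariates. For logistic and probit regression both hold automatically, with $\Lambda=2$. Condition **A2** holds for every canonical exponential family with natural parameter space $\mathbb R$ and fixed dispersion. Binomial or Poisson models with counts at most $N$ have $\Lambda\le N+1$. A Gaussian model with unit variance and responses in an interval of length $L\ge\sqrt{2\pi}$ has $\Lambda=L/\sqrt{2\pi}$.

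We measure loss by half the unit deviance,
$$\ell(u,y)=\log\{f^*(y)/f(y;u)\}.$$
This is convex in $u$ and has infimum zero. The risk of a conditional density $g$ is $R(g)=\int\log\{f^*(y)/g(y\mid x)\}\,dP$, and we write $R(\beta)=\int\ell(x^T\beta,y)\,dP$.

Split the data into $K\ge2$ subsets of size $m=n/K$. Apply the same procedure independently to each, obtaining $\hat\beta_1,\dots,\hat\beta_K$. Let $h=f^*1_{\mathcal Y}/\Lambda$ and fix $\epsilon\in(0,1/2]$. The combined density is

$$\hat f^{(c)}(y\mid x)=(1-\epsilon)\left\{\frac1{2K}\sum_k f(y;x^T\hat\beta_k)+\frac1{K(K-1)}\sum_{k<l}f\Big(y;x^T\frac{\hat\beta_k+\hat\beta_l}2\Big)\right\}+\epsilon h(y).\tag{3}$$

If $f(y;u)$ is monotone in $u$ for every $y$, as in binary regression, one may instead use

$$\hat f^{(c)}(y\mid x)=\frac{1-\epsilon}K\sum_k f(y;x^T\hat\beta_k)+\epsilon h(y).\tag{4}$$

For linear regression with $|y|\le1$ we use squared error. Write $R_2(\mu)=\int\{y-\mu(x)\}^2dP$ and $R_2(\beta)=\int(y-x^T\beta)^2dP$. Let $[u]$ denote $u$ truncated to $[-1,1]$. The combined predictor is

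$$\hat\mu^{(c)}(x)=\frac1K\sum_k\,[x^T\hat\beta_k].\tag{5}$$

Throughout, $P_m$ is the empirical distribution of the first subset, and $|\beta|_0$ is the number of nonzero coefficients. For $1\le s\le p$ we write
$$D=s\log(ep/s),$$
so that $D=p$ when $s=p$. The letters $C$ and $c$ denote positive absolute constants.

## 3. Theoretical results

### 3.1. Generalized linear models

The main theorem bounds the prediction loss of the combination by the training loss of one subset fit.

**THEOREM 1.** *Assume A1 and A2. Let the subset procedure be arbitrary, with $E|\hat\beta_1|_0\le s$. Then, for every $P$ and $K\ge2$, the density (3) satisfies*

$$E\,R(\hat f^{(c)})\le E\,P_m\ell(x^T\hat\beta_1,y)+C\Big\{\epsilon+\frac Dm\log\frac\Lambda\epsilon\Big\}.\tag{6}$$

*The same bound holds for (4) if $f(y;\cdot)$ is monotone for every $y$.*

If $m\ge2D$, the choice $\epsilon=D/m$ gives a remainder of order $(D/m)\log(\Lambda m/D)$. The choice $\epsilon=1/(2m)$ needs no knowledge of $s$ and gives order $(D/m)\log(2\Lambda m)$.

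The procedure may return a local optimum or choose its tuning parameter by cross-validation. If it nearly minimizes a penalized criterion, (6) becomes an oracle inequality with leading constant one.

**COROLLARY 1.** *Under the assumptions of Theorem 1, let $\rho$ be a fixed penalty with values in $[0,\infty]$. Suppose each subset fit minimizes its average loss plus $\rho(\beta)$ to within $\gamma$. Then*

$$E\,R(\hat f^{(c)})\le\inf_\beta\{R(\beta)+\rho(\beta)\}+\gamma+C\Big\{\epsilon+\frac Dm\log\frac\Lambda\epsilon\Big\}.$$

*In particular, consider logistic regression with $n=2m\ge4p$. If each half-sample fit minimizes the average log loss to within $p/m$, then (1) satisfies (2) for every $P$.*

Indeed, for every fixed $\beta$ the training loss in (6) is at most $P_m\ell(x^T\beta,y)+\rho(\beta)+\gamma$, whose expectation is $R(\beta)+\rho(\beta)+\gamma$. The last statement is the case $K=2$, $\rho=0$, $s=p$ and $\epsilon=p/m$.

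### 3.2. Linear regression

Under squared error there is no logarithm of the sample size.

**THEOREM 2.** *Assume $|y|\le1$. Let the subset procedure be arbitrary, with $E|\hat\beta_1|_0\le s$. Then, for $K\ge2$,*

$$E\,R_2(\hat\mu^{(c)})\le E\,P_m(y-x^T\hat\beta_1)^2+CD/m .$$

*In particular, best subset regression with $s$ variables gives $E\,R_2(\hat\mu^{(c)})\le\inf_{|\beta|_0\le s}R_2(\beta)+CKD/n$.*

Expectation bounds of this kind do not imply high-probability bounds, because the excess risk can be negative. For the latter we use the fact, emphasized by Chen and Xie, that least squares summaries can be merged exactly.

Given $\delta\in(0,1/2]$, put $K=\lceil104\log(3/\delta)\rceil$. Form $K$ subsets of size $m=\lfloor n/(2K)\rfloor$ and hold out the remaining observations. For each nonempty $I\subset\{1,\dots,K\}$ and each set $S$ of $s$ variables, compute

$$\hat\beta_{I,S}=\Big(\sum_{k\in I}X_{k,S}^TX_{k,S}\Big)^{+}\sum_{k\in I}X_{k,S}^Ty_k ,$$

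with zero coefficients outside $S$. Here $X_{k,S}$ and $y_k$ are the design and responses of subset $k$, and $+$ denotes the Moore–Penrose inverse.

Combine the candidates $[x^T\hat\beta_{I,S}]$ on the held-out data by the star rule of Audibert (2007). This rule finds the candidate with the smallest squared error, and then minimizes that error over the segments joining it to the other candidates. Call the result $\hat\mu_\delta$.

**THEOREM 3.** *Assume $|y|\le1$ and $n\ge2K$. With probability at least $1-\delta$,*

$$R_2(\hat\mu_\delta)\le\inf_{|\beta|_0\le s}R_2(\beta)+C\,\frac{D+\log(1/\delta)}n .$$

### 3.3. Comparison with analyzing the entire data

The rules in the next theorem may use all $n$ observations at once.

**THEOREM 4.**

*(i) In logistic regression with $n\ge p\ge3$, every prediction rule $\hat q$ satisfies*
$$\sup_P\Big\{E\,R(\hat q)-\inf_\beta R(\beta)\Big\}\ge\frac{p\log(3n/p)}{30\,n}.$$

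*(ii) In logistic regression with $p\ge2$, let $\hat q(x)=(1-\tilde\epsilon)\sigma(x^T\tilde\beta)+\tilde\epsilon/2$, where $\tilde\beta\in\mathbb R^p$ and $\tilde\epsilon\in[0,1]$ are any functions of the data. Then*
$$\sup_P\Big\{E\,R(\hat q)-\inf_\beta R(\beta)\Big\}\ge c\,n^{-4/5}.$$

*(iii) In linear regression with $|y|\le1$ and integer $s$, every predictor $\hat\mu$ satisfies*
$$\sup_P\Big\{E\,R_2(\hat\mu)-\inf_{|\beta|_0\le s}R_2(\beta)\Big\}\ge c\min(1,D/n).$$

Parts (i) and (iii) use standard arguments about unobserved design points. They show that two subsets suffice for the minimax rate in both problems. Part (ii) shows that the shrinkage in (1) would not suffice without the averaging.

### 3.4. Computing issues

Rule (1) requires two convex fits, each to half of the data. Each prediction then takes two inner products. No sampling or refitting is needed. Theorem 3 is more expensive: it uses up to $2^K\binom ps$ fits, which is $\delta^{-O(1)}$ when $s=p$.

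A larger $K$ makes each fit cheaper, but the remainder in (6) grows about linearly in $K$. For rule (4), this cannot be avoided without conditions on the design.

To see this, take logistic regression with $p\le2m$. Give each coordinate vector probability $1/(2m)$ and a fixed label chosen by a fair coin, and put the remaining mass at $x=0$. A subset misses a given coordinate vector with probability at least $1/2$. Its fit then assigns the correct label probability $1/2$ on average. Since $-\log q\ge1-q$, the expected excess risk of (4) is at least $Kp/(8n)$ for some labeling, whatever the subset procedure.

## 4. Discussions

The theory of split-and-conquer has mostly asked how much must be assumed to make splitting harmless. For logistic prediction, a split into two halves needs no assumption beyond independent sampling, and it achieves a rate that no single fit achieves.

The results have limits. They concern prediction, and say nothing about recovering coefficients or their signs. Theorem 1 is a bound in expectation. We prove that its rate is minimax for logistic regression without sparsity, and do not claim this for sparse models or other families. The constants have not been optimized. It remains to obtain a high-probability version of (2), and to decide whether Theorem 3 can be achieved in time polynomial in $\log(1/\delta)$ when $s=p$.

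## 5. Appendix

We assume the usual measurability of suprema. Constants $C_\eta$ depend only on $\eta$.

### 5.1. Three lemmas

Call $\varphi:\mathbb R\to[-1,1]$ *regular* if its total variation is at most 8. Call it *anchored* if, in addition, $\varphi(0)=0$ and $\varphi$ is 2-Lipschitz on $[-1,1]$. An anchored function may jump outside $[-1,1]$.

**Lemma A1.** *Consider at most $N$ affine functions $g_i$ on $\mathbb R^d$, and regular functions $\varphi_i$. For $0<\zeta\le1$, any set of vectors $(\varphi_i(g_i(\beta)))_i$ with pairwise Euclidean distances at least $\zeta\sqrt N$ has at most $(C/\zeta)^{Cd}$ elements.*

**Proof.** Each $\varphi_i$ is a difference of two bounded nondecreasing functions, so it suffices to treat such functions. For them, $\{\beta:\varphi_i(g_i(\beta))>t\}$ is a half-space, empty, or all of $\mathbb R^d$. Any $r\ge d$ half-spaces produce at most $(Cr/d)^d$ membership patterns, so the VC-subgraph dimension is at most $Cd$. A class bounded by one with VC-subgraph dimension $v\ge1$ has $L_2(Q)$ covering numbers at most $(C/\zeta)^{Cv}$, for every probability $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). ∎

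The next lemma replaces the number of coordinates by a truncated sum of squares.

**Lemma A2.** *Let $g_i(\beta)=a_i^T\beta-b_i$, $i\le m$, be affine functions on $\mathbb R^d$, and let the $\varphi_i$ be anchored. For $k\ge2d$ put*
$$\mathcal T=\Big\{\beta:\sum_i\min(g_i(\beta)^2,1)\le k\Big\}.$$
*For $0<\zeta\le1$, any set of vectors $(\varphi_i(g_i(\beta)))_i$, $\beta\in\mathcal T$, with pairwise distances at least $\zeta\sqrt k$ has at most $(C/\zeta)^{Cd}$ elements.*

**Proof.** Let $\mathcal B\subset\mathcal T$ index a finite set of this kind, and fix $\beta_0\in\mathcal B$. For $\beta\in\mathcal B$, the vector $v=\beta-\beta_0$ satisfies
$$\sum_i\min\{(a_i^Tv)^2,1\}\le4k.$$
Choose $\gamma>0$ such that $\gamma\|v\|^2\le d$ for all these $v$.

*Step 1: one ellipsoid contains many points of $\mathcal B$.* Let $Q$ contain each index independently with probability $q=d/k\le1/2$. Define
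$$\Sigma_Q=\gamma I+\sum_{i\in Q}a_ia_i^T,\qquad\tau_i=a_i^T\Sigma_Q^{-1}a_i .$$

Fix $v$ and let $\mathcal H=\{i:|a_i^Tv|>1\}$, so that $|\mathcal H|\le4k$. The event $Q\cap\mathcal H=\emptyset$ has probability at least $(1-q)^{4k}\ge e^{-8d}$. Condition on this event. Then
$$E\,v^T\Sigma_Qv\le d+4kq=5d.$$

For $i\notin\mathcal H$, the variable $\tau_i^-=a_i^T\Sigma_{Q\setminus\{i\}}^{-1}a_i$ is at least $\tau_i$ and is independent of the event $\{i\in Q\}$. On that event,
$$\tau_i=\tau_i^-/(1+\tau_i^-)\ge\min(\tau_i^-,1)/2.$$
Since $\sum_{i\in Q}\tau_i\le d$, we obtain
$$E\sum_{i\notin\mathcal H}\min(\tau_i,1)\le2d/q=2k.$$

By Markov's inequality and $|\mathcal H|\le4k$, with conditional probability at least $1/3$ we have both

$$v^T\Sigma_Qv\le15d\qquad\text{and}\qquad\sum_{i\le m}\min(\tau_i,1)\le10k.\tag{7}$$

Averaging over $\mathcal B$, we find one $Q$ for which (7) holds on a subset $\mathcal B'$ with $|\mathcal B'|\ge e^{-8d}|\mathcal B|/3$.

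*Step 2: division into cells.* Let $J=\{i:\tau_i\le1\}$, so that $|J^c|\le10k$. The map $v\mapsto(a_i^Tv)_{i\in J}$ sends the ellipsoid in (7) to an ellipsoid with semi-axes $r_1,\dots,r_d$, some possibly zero. They satisfy
$$\sum_jr_j^2=15d\sum_{i\in J}\tau_i\le150\,dk.$$

Put $\xi=\zeta\sqrt k/16$, and take a maximal subset of $\mathcal B'$ whose images are $\xi$-separated. The balls of radius $\xi/2$ about these images are disjoint and lie in the ellipsoid with semi-axes $(2r_j^2+\xi^2/2)^{1/2}$. By comparing volumes and using the arithmetic–geometric mean inequality, their number is at most
$$\prod_j(2+8r_j^2/\xi^2)^{1/2}\le(2+1200k/\xi^2)^{d/2}\le(C/\zeta)^d.$$
Assign every point of $\mathcal B'$ to one of these centers whose image is within $\xi$ of its own.

*Step 3: counting within a cell.* For a center $\beta_1$, let
$$G=J^c\cup\{i:|g_i(\beta_1)|>1/2\},$$
so that $|G|\le14k$. For $i\notin G$,
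$$|\varphi_i(g_i(\beta))-\varphi_i(g_i(\beta_1))|\le4|g_i(\beta)-g_i(\beta_1)|.$$
If $|g_i(\beta)|\le1$, this follows from the Lipschitz property. Otherwise the right side is at least 2.

Thus two vectors from the same cell are within $8\xi=\zeta\sqrt k/2$ of each other on the coordinates outside $G$. They must then be at least $\zeta\sqrt k/2$ apart on $G$. By Lemma A1, each cell has at most $(C/\zeta)^{Cd}$ points. The three steps together prove the lemma. ∎

We apply these bounds to two types of pairs $(F_\beta,\omega_\beta)$. In both, the function $\varphi_z$ may depend on $z=(x,y)$.

- **Type I.** $F_\beta(z)=\varphi_z(x^T\beta)1_G(z)$ and $\omega_\beta=F_\beta^2+\kappa1_G$. Here $\varphi_z$ is regular, $G$ is a fixed set and $0<\kappa\le1$.
- **Type II.** $F_\beta(z)=\varphi_z(g_\beta(z))$ and $\omega_\beta=\min(g_\beta^2,1)$. Here $\varphi_z$ is anchored, and $g_\beta(z)=a(z)x^T\beta-b(z)$ for fixed real functions $a,b$. We set $\kappa=1$.

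Write $D_\beta=d\log(ep/d)$, where $d=\max(1,|\beta|_0)$.

**Lemma A3.** *For either type and $0<\eta\le1$, there is a variable $Z\ge0$ with $\Pr(Z>t)\le2e^{-t}$ such that, simultaneously for all $\beta$,*
$$|(P-P_m)F_\beta|\le\eta(P+P_m)\omega_\beta+C_\eta\{D_\beta\log(e/\kappa)+Z\}/m.$$
*For Type II, the term $(P+P_m)\omega_\beta$ can be replaced by $P_m\omega_\beta$.*

**Proof.** Restrict $\beta$ to a fixed set of $d$ coordinates, fix a sign, and let
$$\Delta=m\sup_\beta\{\pm(P-P_m)F_\beta-\eta(P+P_m)\omega_\beta\}.$$
Introduce an independent second sample and exchange paired observations at random. Jensen's inequality and the Cauchy–Schwarz inequality give $Ee^{\lambda\Delta}\le Ee^{2\lambda\Delta'}$ for $\lambda>0$, where
$$\Delta'=\sup_\beta\sum_i\{e_iF_\beta(z_i)-\eta\omega_\beta(z_i)\}$$
and the $e_i$ are independent random signs.

Condition on the $z_i$. For $k\ge2d$, consider the vectors $(F_\beta(z_i))_i$ with $\sum_i\omega_\beta(z_i)\le k$. Their norms are at most $2\sqrt k$. Their packing number at distance $\zeta\sqrt k$ is at most $\{C/(\zeta\kappa)\}^{Cd}$. For Type II this is Lemma A2. For Type I it follows from Lemma A1, because if any such vector exists then at most $k/\kappa$ observations lie in $G$.

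Let $Y_k$ be the supremum of $\sum_ie_iF_\beta(z_i)$ over these vectors. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives
$$\Pr\Big[Y_k>C\sqrt k\,\big\{\sqrt{d\log(e/\kappa)}+\sqrt t\big\}\Big]\le2e^{-t}.$$
Hence $\Pr(Y_k>\eta k/2)\le2e^{-c\eta^2k}$ whenever $k\ge C_\eta d\log(e/\kappa)$.

If $\Delta'>t$, then $Y_k>\eta k/2$ for some $k=2^jt/\eta$ with integer $j\ge0$. Therefore $\Pr(\Delta'>t)\le4e^{-c\eta t}$ for $t\ge C_\eta d\log(e/\kappa)$. Taking $\lambda=c\eta/4$, we obtain
$$Ee^{\lambda\Delta}\le\exp\{C_\eta d\log(e/\kappa)\}.$$

Now sum $\exp\{\lambda\Delta-C'_\eta d\log(ep/d)\log(e/\kappa)\}$ over both signs, all $d$, and the at most $(ep/d)^d$ coordinate sets of size $d$. For large $C'_\eta$, this sum has expectation at most one. The positive part of its logarithm serves as $Z$, with tail at most $e^{-t}$.

For Type II, the function $\min(g^2,1)$ is itself anchored. Applying the result to it with $\eta=1/3$ gives $P\omega_\beta\le2P_m\omega_\beta+C(D_\beta+Z')/m$. Substitute this bound, rescale $\eta$, and replace $Z$ by $\max(Z,Z')$. ∎

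For the fit $\hat\beta=\hat\beta_1$, write
$$E_{\rm out}F=E\,PF_{\hat\beta},\qquad E_{\rm in}F=E\,P_mF_{\hat\beta}.$$
These agree when $F$ does not depend on $\beta$. The function $t\log(ep/t)$ is concave and increasing on $[0,p]$, so $ED_{\hat\beta}\le2D$. For Types I and II respectively, Lemma A3 gives

$$|E_{\rm out}F-E_{\rm in}F|\le\eta(E_{\rm out}+E_{\rm in})F^2+2\eta\kappa P(G)+C_\eta(D/m)\log(e/\kappa),\tag{8}$$

$$|E_{\rm out}F-E_{\rm in}F|\le\eta E_{\rm in}\min(g^2,1)+C_\eta D/m.\tag{9}$$

### 5.2. Proof of Theorem 1

Each of (3) and (4) is the average, over pairs of subsets, of its version for $K=2$. By Jensen's inequality we may take $K=2$. We may also assume $E_{\rm in}\ell<\infty$. Put
$$B=\log(\Lambda/\epsilon)\ge\log2,\qquad \mathcal E=\epsilon+BD/m.$$

*Step 1: the loss at a fixed observation.* Fix $z=(x,y)$ and write $\ell(u)$ for $\ell(u,y)$. The variables $u=x^T\hat\beta_1$ and $u'=x^T\hat\beta_2$ are independent and identically distributed. Put $a=\ell(u)$, $a'=\ell(u')$, and
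$$T_0=-\log\big\{\tfrac14e^{-a}+\tfrac12e^{-\ell((u+u')/2)}+\tfrac14e^{-a'}\big\},\qquad T=\min(T_0,B).$$
The loss of (3) at $z$ is at most $T+2\epsilon$. It therefore suffices to prove
$$\int ET\,dP\le E_{\rm in}\ell+C\mathcal E.$$

Convexity of $\ell$ gives

$$T_0\le\frac{a+a'}2-2\log\cosh\frac{a-a'}4\le\min(a,a')+\log4.\tag{10}$$

For rule (4), define $T_0=-\log(\frac12e^{-a}+\frac12e^{-a'})$ instead. It also satisfies (10), which is the only property of $T_0$ used below when $\ell$ is monotone.

Let $M=M(z)$ be an upper quartile of $a$, so that
$$\Pr(a\le M)\ge3/4,\qquad\Pr(a\ge M)\ge1/4.$$

*Step 2: observations with a very large quartile.* Let $G=\{z:M>8B\}$ and $F=1\{\ell>8B\}1_G$. Then $E_{\rm out}F\ge P(G)/4$. Applying (8) with $\kappa=1$ and a small absolute $\eta$ gives $E_{\rm in}F\ge P(G)/8-CD/m$. Consequently,

$$\int_GET\,dP\le BP(G)\le E_{\rm in}(\ell1_G)+CBD/m.\tag{11}$$

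In the remaining steps, all functions and integrals are restricted to $\{z:M\le8B\}$.

*Step 3: the gain from combining.* If $\ell$ is monotone, change the sign of its argument if necessary so that it is nonincreasing, and put $u_*=+\infty$. Otherwise $\ell$ has a zero $u_*$. In that case, change the sign if necessary so that $\Pr(u\le u_*,\,a\le M)\ge3/8$.

Let $A=48$, and define the following functions of $u$:
$$W=\max\{-A,\min(\ell-M,A)\},\qquad U=(\ell-M-A)_+,\qquad V=(M-A-\ell)_+,$$
$$N=(M-A)_+\,1\{u>u_*,\ M/2\le\ell\le3M/2\}.$$
Then $\ell=L+U$, where $L=\min(\ell,M+A)=M+W-V$. Primes denote evaluation at $u'$. We claim that, for an absolute $c_0\in(0,1]$,

$$ET\le E\{M+W-V-c_0(W^2+V+N)\}+E\min(U,U',B).\tag{12}$$

To prove this, let
$$\Gamma=(L+L')/2+\min(U,U',B)-T,\qquad H(t)=\min(t^2,|t|).$$
Note that $(L+L')/2+\min(U,U')=\min(a,a')+|L-L'|/2$. From (10) and $T\le B$ we get three bounds.

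1. If $\max(a,a')\le M+A$, then $\Gamma\ge2\log\cosh\{(L-L')/4\}\ge cH(L-L')$.
2. If $\max(a,a')>M+A$ and $\min(a,a')\le M$, then $\Gamma\ge|L-L'|/2-\log4\ge|L-L'|/4\ge12$.
3. In the remaining case, $\Gamma\ge-\log4$.

Write $\pi_0=\Pr(a>M+A)$. The second case has probability at least $3\pi_0/2$, and the third at most $\pi_0/2$. Hence $E\Gamma_-\le\pi_0$ and $E\Gamma_+\ge18\pi_0$, which gives $E\Gamma\ge E\Gamma_+/2$.

We now bound $E\Gamma_+$ from below in two ways. First, pair a value $a\ge M$ with $a'\le M$, and a value $a<M$ with $a'\ge M$. Given $a$, the required event has probability at least $1/4$. On it we are in case 1 or 2, and $|L-L'|\ge|L-M|$. Thus
$$E\Gamma_+\ge cEH(L-M)\ge cE(W^2/A+V).$$

Second, suppose that $N(u)>0$, $u'\le u_*$ and $a'\le M$. Put $\bar a=\max(a,a')$, which lies in $[M/2,3M/2]$. The zero $u_*$ lies between $u'$ and $u$, so convexity gives $\ell((u+u')/2)\le\bar a/2$. Therefore
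$$T\le\min\{a,a',\bar a/2\}+\log4\le\tfrac12\min(a,a')+\tfrac14\bar a+\log4.$$
On the other hand, $(L+L')/2\ge\frac12\min(a,a')+\frac13\bar a$. Since $M>48$, it follows that $\Gamma\ge M/24-\log4\ge M/96$. Hence
$$E\Gamma_+\ge(3/8)\,EN/96.$$
Averaging the two lower bounds proves (12).

It remains to replace each term of (12) by its value on the training sample.

*Step 4: losses near the quartile.* The functions $W/A$ and $W^2/A^2$ are regular. Applying (8) to them with $\kappa=\epsilon$ gives
$$E_{\rm out}W\le E_{\rm in}W+\frac{c_0}6(E_{\rm out}+E_{\rm in})W^2+C\mathcal E,\qquad E_{\rm in}W^2\le2E_{\rm out}W^2+C\mathcal E.$$
Together these yield

$$E_{\rm out}(W-c_0W^2)\le E_{\rm in}(W-c_0W^2/4)+C\mathcal E.\tag{13}$$

*Step 5: losses far above the quartile.* Fix $t\in(0,B)$ and let $\pi(z)=\Pr(U>t)\le1/4$. For $j\ge2$ put
$$G_j=\{2^{-j-1}<\pi\le2^{-j}\},\qquad F_j=1\{U>t\}1_{G_j}.$$
Apply (8) with $\eta=1/8$ and $\kappa=2^{-j-1}$. Since $\kappa P(G_j)\le E_{\rm out}F_j$, we obtain
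$$E_{\rm out}F_j\le2E_{\rm in}F_j+CjD/m.$$
Therefore
$$\int\pi^2dP\le\sum_{j\ge2}2^{-j}E_{\rm out}F_j\le\tfrac12E_{\rm in}1\{U>t\}+CD/m.$$
Because $U$ and $U'$ are independent, integration over $t$ gives

$$\int E\min(U,U',B)\,dP\le\tfrac12E_{\rm in}U+CBD/m.\tag{14}$$

*Step 6: the terms $V$ and $N$.* Both vanish unless $M>A$. In that case $\ell$ is not constant, and for each $t>0$ there is a unique $u_t<u_*$ with $\ell(u_t)=t$. For $A<r<M$ define
$$g_r(u)=\frac{u-u_M}{u_{M-r}-u_M}.$$
For $r\ge M$ set $g_r=0$.

The set $\{\ell<M-r\}$ and the set in the definition of $N$ are intervals contained in $\{g_r>1\}$. Their indicators are therefore anchored functions of $g_r$. Integrating these indicators over $r\in(A,M)$ gives $V$ and $N$ respectively. We apply (9) for each $r\in(A,8B)$ and integrate. With $\Omega=\int_A^\infty\min(g_r^2,1)\,dr$, this gives

$$E_{\rm out}\{(1+c_0)V+c_0N\}\ge E_{\rm in}\{(1+c_0)V+c_0N\}-3\eta E_{\rm in}\Omega-C_\eta BD/m.\tag{15}$$

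Next we bound $\Omega$. On $u\le u_*$, the function $\ell$ is convex and nonincreasing. Comparison with its chord from $u_M$ to $u_{M-r}$ gives $|\ell-M|\ge r\min(|g_r|,1)$. Hence
$$\Omega\le\int_A^\infty\min\{(\ell-M)^2/r^2,1\}\,dr\le2H(\ell-M).$$
On $u>u_*$ we have $\Omega\le M-A$. This bound equals $N$ unless $|\ell-M|>M/2$, and in that case it is at most $2H(\ell-M)$. Since $H(\ell-M)\le W^2+V+U$, in all cases

$$\Omega\le2(W^2+V+U+N).\tag{16}$$

*Step 7: conclusion.* Integrate (12) with respect to $P$, and substitute (13)–(16). Using $E_{\rm out}M=E_{\rm in}M$ and $\ell=M+W-V+U$, we find
$$\int ET\,dP\le E_{\rm in}\ell-\Big(\frac{c_0}4-6\eta\Big)E_{\rm in}(W^2+V+U+N)+C_\eta\mathcal E.$$
Take $\eta=c_0/24$ and add (11). ∎

### 5.3. Proof of Theorem 2

Fix $z$, and put $u=x^T\hat\beta_1$ and $b(z)=E[u]$, the mean of the truncated fit. Define
$$\psi(u)=(y-[u])^2-([u]-b)^2/2.$$
The $K$ fits are independent, so
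$$E\{y-\hat\mu^{(c)}(x)\}^2=E(y-[u])^2-(1-1/K)E([u]-b)^2\le E\psi(u).$$

The function $g\mapsto\{\psi(b+g)-\psi(b)\}/8$ is anchored. By (9),
$$E_{\rm out}\psi\le E_{\rm in}\{\psi+(u-b)^2/4\}+CD/m.$$
Finally, $(u-b)^2/4\le([u]-b)^2/2+(u-[u])^2/2$. Hence
$$\psi+(u-b)^2/4\le(y-[u])^2+(u-[u])^2\le(y-u)^2,$$
where the last inequality uses $|y|\le1$. This proves the first statement. The second follows as in Corollary 1. ∎

### 5.4. Proof of Theorem 3

We use two published results.

- A sum of independent nonnegative variables, each with mean at most one, is less than its mean plus one with probability at least $1/13$ (Feige, 2006).
- Suppose the response and $J$ fixed candidates are bounded by one. The star rule based on $n'$ observations has risk within $C\log(2J/\delta)/n'$ of the best candidate, with probability at least $1-\delta$ (Audibert, 2007).

Choose $\beta^*$, supported on a set $S$ of size $s$, with risk within $1/n$ of the infimum and with $R_2(\beta^*)\le R_2(0)\le1$. Put
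$$F_\beta=(y-[x^T\beta])^2-(y-[x^T\beta^*])^2,\qquad w=(y-x^T\beta^*)^2-(y-[x^T\beta^*])^2.$$
Then $w\ge0$ and $Pw\le1$.

Call a subset *good* if its average of $w$ is at most $Pw+1/m$. By Feige's inequality and Chernoff's bound, at least $K/26$ subsets are good, except with probability $e^{-K/104}\le\delta/3$.

Let $P_I$ be the empirical distribution of the union of the subsets in $I$. The function $F_\beta/4$ is of Type II with $g_\beta=x^T(\beta-\beta^*)$. Apply Lemma A3 to each $I$ and take a union bound. Except with probability $\delta/3$,

$$PF_\beta\le P_I(F_\beta+g_\beta^2)+C(D+K)/n\tag{17}$$

for all $\beta$ supported on $S$ and all $I$ with $|I|\ge K/26$.

Take $I$ to be the collection of good subsets, and let $\hat\beta=\hat\beta_{I,S}$. The normal equations give
$$P_I(y-x^T\hat\beta)^2+P_Ig_{\hat\beta}^2=P_I(y-x^T\beta^*)^2.$$
Truncation does not increase squared error, so
$$P_I(F_{\hat\beta}+g_{\hat\beta}^2)\le P_Iw\le Pw+1/m.$$
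By (17) and $1/m\le4K/n$, the candidate $[x^T\hat\beta]$ has risk at most $R_2(\beta^*)+C(D+K)/n$.

There are at most $2^Ke^D$ candidates and at least $n/2$ held-out observations. Audibert's bound, applied with $\delta/3$, completes the proof. ∎

### 5.5. Proof of Theorem 4

**(i)** Let $k=\lfloor p/3\rfloor$ and $N=\lceil2n/k\rceil$. In each of $k$ disjoint blocks of three coordinates, place the $N$ points
$$(\cos(2\pi j/N),\ \sin(2\pi j/N),\ 1),\qquad j=1,\dots,N.$$
Let $x$ be uniform on these $kN$ points. Independently in each block, give one uniformly chosen point the label 1 and all others the label 0. The labels are strictly separable, so $\inf_\beta R(\beta)=0$.

Let $N_0$ be the number of unobserved points in a given block. Then $EN_0\ge N/2$. Given the covariates, the point labeled 1 is unobserved with probability $N_0/N$, and it is then uniform among the unobserved points. In that event, the expected log loss at each such point is at least the entropy of its label, which is at least $(\log N_0)/N_0$.

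Summing over blocks and using Jensen's inequality, the average risk is at least
$$\frac{E(N_0\log N_0)}{N^2}\ge\frac{\log(N/2)}{2N}\ge\frac{k\log(n/k)}{6n}.$$
The claim follows from $p/5\le k\le p/3$.

**(ii)** It suffices to take $p=2$. Write $\ell(u)=\log(1+e^{-u})$. Under $P_\pm$, let $y=1$ always, and let $x$ take the values
$$x_0=(0,3),\qquad x_1=(1,-1),\qquad x_2=(-1,-1)$$
with probabilities $1-2\theta$, $\theta(1\pm\tau)$ and $\theta(1\mp\tau)$. Here $\theta$ is small and $\tau$ is chosen below. Let $R_0$ be the risk when $\tau=0$. For $\beta=(\beta_1,\beta_2)$,
$$R_\pm(\beta)=R_0(\beta)\pm\theta\tau\{\ell(\beta_1-\beta_2)-\ell(-\beta_1-\beta_2)\}.$$

The function $R_0$ is convex and is even in $\beta_1$. Its minimum $r^*$ is attained at $(0,b)$, where $3(1-2\theta)\sigma(-3b)=2\theta\sigma(b)$. As $\theta\to0$,
$$e^{-3b}\sim2\theta/3,\qquad r^*\sim\tfrac23\theta\log(1/\theta).$$

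Set $\tau=2e^{1-b}$, which is of order $\theta^{1/3}$. On the negative half-line, $\ell''(u)\le e^u$ and $|\ell'(u)|\ge1/2$. Evaluating at $(\pm1,b)$ gives

$$\inf R_\pm\le r^*+\theta e^{1-b}-\theta\tau=r^*-\theta\tau/2.\tag{18}$$

On the other hand, $R_\pm(\beta)\ge r^*$ whenever $\pm\beta_1\le0$.

We next show that shrinkage does not help. Put $\sigma_j=\sigma(x_j^T\beta)$ and $q_j=(1-\epsilon)\sigma_j+\epsilon/2$, and suppose that $R_\pm(q)\le r^*$. For small $\theta$, the loss at $x_0$ forces $\epsilon\le4r^*$ and $\sigma_0\ge3/4$. The losses at $x_1$ and $x_2$ force $q_j\ge\theta^{3/4}$, and hence $\sigma_j\ge\theta^{3/4}/2$, for $j=1,2$. Using $\log t\le t-1$,
$$R_\pm(q)-R_\pm(\beta)\ge(1-2\theta)\epsilon/3-2\theta^{1/4}\epsilon\ge0.$$
So in all cases $R_\pm(q)\ge\min\{r^*,R_\pm(\beta)\}$. By (18), the excess risk is always nonnegative, and it is at least $\theta\tau/2$ when $\pm\beta_1\le0$.

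The Kullback–Leibler divergence between $P_+$ and $P_-$ is at most $C\theta\tau^2\le C\theta^{5/3}$. Take $\theta=c_1n^{-3/5}$ with $c_1$ a small absolute constant. By Pinsker's inequality, the two laws of the sample are then within $1/2$ in total variation. For one of the two signs, $\pm\tilde\beta_1\le0$ has probability at least $1/4$ under $P_\pm$. The expected excess risk is then at least $\theta\tau/8\ge cn^{-4/5}$.

**(iii)** Divide the variables into $s$ groups of size $\lfloor p/s\rfloor$. For each group take $j=\lfloor\log_2(2\lfloor p/s\rfloor)\rfloor$ design points supported on that group. Choose them so that the columns of the group list all sign patterns on these points, up to an overall sign. Every labeling of the resulting $sj\ge cD$ points by $\pm1$ is then fitted exactly by an $s$-sparse vector.

Give mass $1/(2n)$ to each of $\min(sj,2n)$ such points, with labels fixed by independent fair coins. Put the remaining mass at $(x,y)=(0,0)$. Each labeled point is unobserved with probability at least $1/2$, and the expected squared error there is then at least one. The average excess risk is therefore at least $\min(sj,2n)/(4n)$. ∎
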